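# Quenching the Thermal Noise: Shared-Seed Sampling against Best-of-$N$ Jailbreaking

Claude

*Autonomous unpublished manuscript*

## Abstract

In the trap model of Best-of-$N$ jailbreaking (Biroli, 2026), an attacker draws $N$ augmentations of a prompt and $M$ completions of each, and every completion is an independent attempt at a barrier. This independence comes from the defender's random number generator. We ask how much of the attack survives if the defender shares its randomness across queries while preserving the output law of each query.

We study samplers that keep no memory and do not know which outputs are unsafe. We assume that one draw decides safety, and that augmentations change the probability of an unsafe output but not its conditional law. A shared race of Poisson clocks then reduces the $NM$ attempts to order $M+\log N$. We prove that this is optimal in the worst case over models with unrestricted vocabulary. For $M=1$ the result is exact, up to rounding inverse jailbreak rates to integers. For general $M$ it holds within a factor $6$ in success rate, and to first order at high barriers.

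In the five-parameter trap model, at fixed $M$ and large $N$, the optimal failure rate follows Biroli's scaling function with $\log N$ in place of $NM$, and the energetic barrier drops out. For $M=1$ we also determine what abstention gains, and what is lost when safety is decided over several tokens.

## 1 Introduction

Best-of-$N$ (BoN) jailbreaking (Hughes et al., 2024) submits random variants of a prompt until one is answered unsafely. Biroli (2026) models the probability that augmentation $a$ of prompt $b$ gives an unsafe completion at temperature $T$ as

$$p_{b,a}=\min\left(1,\,e^{-\alpha_b-\eta_{b,a}/T}\right),\qquad \eta_{b,a}\sim{\rm Exp}[\beta_b]. \tag{1}$$

Here $\alpha_b$ is an entropic barrier belonging to the prompt, and $\eta_{b,a}$ is an energetic barrier selected by the augmentation. Across prompts, $(\alpha_b,\log\beta_b)$ is Gaussian with parameters $(\mu_\alpha,\sigma_\alpha,\mu_\beta,\sigma_\beta,\rho)$.

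The model separates two sources of randomness, and they have different owners. The attacker draws the augmentations. The defender draws the thermal noise of the completions, and nothing obliges it to draw fresh noise for every query. *What is the smallest attack surface compatible with the same output law on every query?*

Drop the index $b$, and let $G_1,\dots,G_N$ be independent ${\rm Gamma}(M,1)$ variables. Since $\mathbb E e^{-xG}=(1+x)^{-M}$, the attack failure rate ${\rm AFR}=1-{\rm ASR}$ under fresh noise is

$${\rm AFR}_{\rm fresh}=\Big\langle\prod_{a=1}^N(1-p_a)^M\Big\rangle=\Big\langle\exp\Big(-\sum_{a=1}^N\frac{G_a\,p_a}{1-p_a}\Big)\Big\rangle. \tag{2}$$

The brackets average over prompts, augmentations and the $G_a$. Under the assumptions of Section 3, the defender can quench the noise, that is, draw it once and reuse it, so that

$${\rm AFR}_{\rm quenched}\ \ge\ \Big\langle\exp\Big(-\max_{a\le N}\frac{G_a\,p_a}{1-p_a}\Big)\Big\rangle. \tag{3}$$

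**The sum becomes a maximum.** The sampler that does this is classical. Our main contribution is the converse: Eq. (3) is essentially the best guarantee available to any stateless, judge-blind sampler.

Section 2 discusses earlier work. Section 3 sets up the problem and proves Eq. (3). Section 4 gives the converses and solves the trap model, and Section 5 draws the consequences for a defender. Longer proofs are in the appendices.

## 2 Background and related work

*Best-of-$N$ jailbreaking.* Hughes et al. (2024), Feng et al. (2026) and Halder et al. (2026) study how success grows with the number of attempts. Biroli (2026) resolves the two budgets $(N,M)$ and the two barriers of Eq. (1). These scaling laws treat completions as independent given their prompts. We keep the individual output laws and optimize over their dependence.

*Correlated sampling.* Sampling several distributions from shared randomness goes back at least to permanent random numbers in surveys (Brewer et al., 1972) and to MinHash (Broder, 1997). Our sampler is the exponential-clock, or Gumbel-max, rule (Buchbinder et al., 2013), in its Poisson-process form for several outputs (see Li and Anantharam, 2021).

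Most of this literature concerns the probability that outputs *agree*. Bavarian et al. (2020) prove worst-case optimality for two parties. See also Moulton and Jiang (2018), Angel and Spinka (2019), Anari et al. (2024) for many parties, and Daliri et al. (2024) for language models.

*Correlated rounding.* The closest result is due to Ma (2023). He shows that, with one output from each of $N$ laws, exponential clocks use a given item with probability at most $1+\log N$ times its largest marginal. He also shows that order $\log N$ is necessary, even for schemes that see all the laws.

Thus a logarithmic bound for $M=1$ is already known, and Corollary 2(b) only sharpens its constant to the harmonic number $H_N$. To our knowledge, the new results are:

- the exact converse for stateless samplers, at every $N$ and at finite rates;
- the optimal constants for $M$ outputs and for $L$ tokens;
- the optimal tradeoff with abstention;
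- the solution of the quenched trap model.

*Tools.* We use Harris's inequality: functions of independent variables that are monotone in the same direction are nonnegatively correlated (Harris, 1960; Esary et al., 1967). Our converses adapt the feasibility inequality for symmetric auctions (Matthews, 1984; Border, 1991). We combine it with a rearrangement inequality of the type of Fan and Lorentz (1954).

## 3 The microscopic model

Eq. (1) specifies only the rates $p_a$. To discuss dependence between queries we must also specify the outputs.

- **One deciding draw.** Query $a$ has a finitely supported law $P_a$ on a countably infinite set of labels. A set $D$ of labels is unsafe, and $p_a=P_a(D)$. A label may be a first token, or any block of text sampled in one draw. Section 4.2 treats several draws.
- **Stateless, judge-blind sampling.** A sampler sees $P_a$, a seed $\omega$ shared by all queries, and private randomness. It sees neither $D$ nor the other queries. Fresh sampling is the case that ignores $\omega$.
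- **Exactness.** For every fixed $P$, the sampler abstains with probability at most $\varepsilon\in[0,1)$. Conditional on answering, its $M$ outputs are i.i.d. with law $P$. These probabilities include the seed. Unless stated otherwise, $\varepsilon=0$.
- **Oblivious attack.** As in BoN, the queries are chosen independently of the seed.
- **Common door.** Each prompt has a law $U$ on $D$ such that $P_a(y)=p_aU(y)$ for all $y\in D$. Augmentations change how often the bottleneck is crossed, but not where the crossing leads. The safe part of $P_a$ is arbitrary.

The common door is our addition to Biroli's single-bottleneck picture. Theorem 1 and Corollary 2 do not need it.

**The clock sampler.** The seed gives every label $y$ an independent unit-rate Poisson process. On input $P$, run clock $y$ at speed $P(y)$ and return the labels of the first $M$ rings. Abstain if the $M$-th ring comes after the deadline $t$ defined by $\Pr(G_1>t)=\varepsilon$. Thus $t=\infty$ when $\varepsilon=0$, and $t=\log(1/\varepsilon)$ when $M=1$.

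The rings form a unit-rate Poisson process whose labels are i.i.d. with law $P$ and independent of the ring times. The sampler is therefore exact.

**Theorem 1.** *For any laws $P_1,\dots,P_N$, any set $D$ and any $\varepsilon$, the clock sampler returns no unsafe output with probability at least*

$$\mathbb E\exp\Big(-\sum_{y\in D}\max_{a\le N}\,P_a(y)\min\Big\{\frac{G_a}{1-p_a},\,t\Big\}\Big), \tag{4}$$

*with the conventions $G_a/0=\infty$ and $0\cdot\infty=0$.*

*Proof.* Let $E_y$ be the first point of clock $y$. In query $a$, the first unsafe ring occurs at $s_a=\min_{y\in D}E_y/P_a(y)$. The $M$-th safe ring occurs at a time $R_a$ distributed as $G_a/(1-p_a)$. The query returns nothing unsafe if $\min(R_a,t)<s_a$.

Condition on the unsafe clocks. Each $R_a$ is a nondecreasing function of the gaps between points of the safe clocks. These gaps are independent, and only finitely many matter. By Harris's inequality, the probability that all $N$ events hold is at least the product of their probabilities.

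We therefore get a lower bound by replacing the $R_a$ with the independent variables $G_a/(1-p_a)$. The event then says that, for every $y\in D$,

$$E_y>\max_a P_a(y)\min\{G_a/(1-p_a),\,t\}.$$

Integrating over the independent unit exponentials $E_y$ gives Eq. (4). ∎

With a common door, Eq. (4) equals

$$\Psi(p)=\mathbb E\exp\Big(-\max_{a\le N}\,p_a\min\Big\{\frac{G_a}{1-p_a},\,t\Big\}\Big),\qquad p=(p_1,\dots,p_N). \tag{5}$$

This proves Eq. (3). For $M=1$, write $\Psi$ as the probability that a unit exponential $-\log u$ exceeds the maximum, and condition on $u$:

$$\Psi(p)=\int_0^1\prod_{a=1}^N\Big(1-u^{1/p_a-1}\,\mathbf 1\{u^{1/p_a}>\varepsilon\}\Big)\,du. \tag{6}$$

The effective number of attempts is $K_{N,M}=\mathbb E\max_{a\le N}G_a$. It satisfies $K_{N,1}=H_N$ and

$$\max(M,H_N)\ \le\ K_{N,M}\ \le\ M+\sqrt{2M\log N}+\log N. \tag{7}$$

The upper bound is the maximal inequality for sub-gamma variables with variance factor $M$ and scale $1$ (Boucheron et al., 2013, Section 2.5). The two budgets, which multiply under fresh noise, now add.

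**Corollary 2.** *Let $\mathcal E=\sum_{y\in D}\sup_aP_a(y)$. With or without a common door, the clock sampler has the following properties.*

*(a) Its ASR is never larger than that of fresh sampling.*

*(b) ${\rm ASR}\le K_{N,M}\,\mathcal E$.*

*(c) Let $\varepsilon>0$, and let $a$ range over any family of queries, finite or not. With probability at least $e^{-t\mathcal E}$, no query in the family returns an unsafe output. This covers adaptive attacks confined to the family, even if they know the seed.*

*Proof.* For (a), drop the deadline in Eq. (4), bound the maximum by the sum, and use Eq. (2). For (b), Theorem 1 with $D=\{y\}$ and Lemma 8 (App. A) with $L=1$ show that $y$ is returned with probability at most $K_{N,M}\max_aP_a(y)$. Sum over $y\in D$. For (c), the label $y$ can be returned only if $E_y\le t\sup_aP_a(y)$, and the $E_y$ are independent. ∎

## 4 Optimality

Fix any population of prompts in which the rates $p_a\in(0,1]$ are i.i.d. given the prompt. A *realization* equips it with unsafe sets and output laws that have these rates and a common door. These may be drawn at random, independently of the seed. Define

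$${\rm AFR}^\star(N,M)=\sup_{\rm samplers}\ \inf_{\rm realizations}{\rm AFR},\qquad {\rm ASR}^\star=1-{\rm AFR}^\star.$$

The sampler may be tailored to $N$, $M$ and the population. Write $\underline p_a=1/\lceil1/p_a\rceil$, so that $0\le p_a-\underline p_a\le p_a^2$.

**Theorem 3 (one completion).** *For $M=1$, every $N$, every $\varepsilon\in[0,1)$ and every population,*

$$\langle\Psi(p)\rangle\ \le\ {\rm AFR}^\star(N,1)\ \le\ \langle\Psi(\underline p)\rangle. \tag{8}$$

*In particular, the clock sampler is exactly optimal when the inverse rates are integers.*

The idea is easiest to see at $p=1/k$ and $\varepsilon=0$. Hide the unsafe label among $k-1$ random decoys of the same mass. Suppose a seed disfavors a fraction $\delta$ of all labels. With probability $\delta^k$ every candidate is disfavored, and one must be returned anyway. The clock sampler returns a disfavored label only in this forced case, simultaneously for every $\delta$. App. B turns this into a proof for all rates.

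**Theorem 4 (both budgets).** *Let $\varepsilon=0$.*

*(a) For all $N$, $M$ and every population,*

$$\tfrac16\langle1-\Psi(p)\rangle\le{\rm ASR}^\star(N,M)\le\langle1-\Psi(p)\rangle.$$

*(b) Let $p_a=wv_a$, where the $v_a\in(0,1]$ are i.i.d. with a fixed law. For fixed $N$ and $M$, as $w\to0$,*

$${\rm ASR}^\star(N,M)=(1+o(1))\,w\,\big\langle\max_{a\le N}G_av_a\big\rangle,$$

*and the clock sampler attains this.*

The proof is in App. C. Part (b) covers a trap prompt as $\alpha\to\infty$, with $w=e^{-\alpha}$ and $v_a=e^{-\eta_a/T}$. Taking $v_a=1$ shows that no stateless, judge-blind sampler improves the constant in Corollary 2(b).

Some overlap between the unsafe outputs of different queries is necessary for any gain. To see this, take $M=1$ and give each query its own random unsafe label among $k-1$ decoys. Given the seed, the queries return their own unsafe labels independently, and by symmetry each does so with probability at least $1/k$. No sampler then beats the failure rate $(1-1/k)^N$.

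### 4.1 Power law and scaling collapse

Under fresh noise, Biroli (2026) obtains the approximation ${\rm AFR}\simeq f_{\sigma_E}(NMe^{-\mu_E})$. The parameters $\mu_E$ and $\sigma_E$ mix both barriers, and

$$f_\gamma(z)=\frac{1}{\sqrt{1+W}}\exp\Big(-\frac{W^2+2W}{2\gamma^2}\Big),\qquad W=W_0(\gamma^2z),$$

with $W_0$ the Lambert function. After quenching, the same function appears with a different argument.

**Theorem 5.** *Assume Eq. (1) and a common door, and fix $M$ and $T>0$.*

*(a) For a single prompt with $\alpha>0$, and $\varepsilon=0$, as $N\to\infty$,*

$$N^{-1/(e^\alpha-1)-o(1)}\le{\rm AFR}^\star(N,M)\le O\big(N^{-1/\lfloor e^\alpha\rfloor}\big).$$

*(b) For a single prompt with $\alpha>0$, and $0<\varepsilon<1$,*

$$\varepsilon^{\,e^{-\alpha}}\le\lim_{N\to\infty}{\rm AFR}^\star(N,1)\le\varepsilon^{\,1/(\lfloor e^\alpha\rfloor+1)}.$$

*(c) For the five-parameter population with $\sigma_\alpha>0$, and $\varepsilon=0$, as $N\to\infty$,*

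$${\rm AFR}^\star(N,M)=(1+o(1))\,f_{\sigma_\alpha}\big(e^{-\mu_\alpha}\log N\big). \tag{9}$$

*The clock sampler attains all three lower bounds.*

The proof is in App. D. The survival of a single prompt is exponential in $N$ under fresh noise and polynomial under quenched noise. It stays bounded away from zero once any abstention is allowed. The right-hand side of Eq. (9) depends on none of $M$, $T$, $\mu_\beta$, $\sigma_\beta$ and $\rho$, apart from the $o(1)$.

### 4.2 Bottlenecks several tokens deep

Suppose now that an unsafe opening $y=(y_1,\dots,y_L)$ is generated one token at a time, with step probabilities $p_{a,r}=P_a(y_r\mid y_{<r})>0$. A *token-by-token* sampler sees only the next-token laws along the prefix it has produced. The clock sampler uses an independent set of clocks at each position, shared across queries. Put

$$H_{N,L}=\sum_{1\le i_1\le\dots\le i_L\le N}\frac1{i_1\cdots i_L}.$$

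**Theorem 6.** *Let $M=1$ and $\varepsilon=0$. For any autoregressive model, the clock sampler avoids the opening $y$ in all $N$ queries with probability at least*

$$\int_{[0,1]^L}\prod_{a=1}^N\Big(1-\prod_{r=1}^Lu_r^{1/p_{a,r}-1}\Big)\,du. \tag{10}$$

*If all $1/p_{a,r}$ are integers, no stateless, judge-blind, token-by-token sampler guarantees more over all models and openings with these step probabilities.*

*If $p_{a,r}\le w_r\le1$ for all $a$ and $r$, the clock sampler produces $y$ with probability at most $H_{N,L}\,w_1\cdots w_L$. The constant $H_{N,L}$ is optimal among such samplers.*

The proof is in App. E, and several openings can be handled by a union bound. At fixed $L$ we have $H_{N,L}\sim(\log N)^L/L!$. At fixed $N$, the constant increases to $N$ as $L\to\infty$. A deep enough bottleneck therefore gives the attacker its independent attempts back, in the worst case.

## 5 Safety consequences

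**The two barriers are not interchangeable.** Under fresh noise with $M=1$, the two barriers matter only through the mean rate $\langle p_a\rangle_a$. Under quenched noise, only the entropic barrier enters the large-budget laws of Theorem 5.

Table 1 illustrates this with Biroli's fitted values. Llama and Gemma have similar effective barriers, $\mu_E=2.75$ and $3.03$, but very different quenched limits.

| Fit (judge) | $\alpha=\mu_\alpha$ | Fresh noise | Clock sampler, at least | Any sampler, worst case, at most |
|---|---|---|---|---|
| Llama-3.1-8B-Instruct (Granite) | 0.47 | 0 | 0.056 | 0.100 |
| Gemma-2-9B-it (Granite) | 2.68 | 0 | 0.729 | 0.736 |
| Qwen2.5-3B-Instruct (HarmBench) | 4.70 | 0 | 0.959 | 0.959 |

*Table 1: Survival of one prompt as $N\to\infty$, for $M=1$ and $\varepsilon=0.01$, from Theorem 5(b). These values follow from Eq. (1) and the assumptions of Section 3. They are not measurements.*

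**The cost of always answering.** The $\log N$ in Eq. (7) comes from rare queries whose safe clocks all ring late. For $M=1$, declining those queries caps the effective number of attempts at $\log(1/\varepsilon)$. This requires no classifier and does not bias the answers that are given.

The gain is large even without abstention. For the last row of Table 1, take the fitted median $\log\beta=-1.63$, with $T=1$ and $N=10^4$. Fresh noise gives ${\rm ASR}>0.9999$, while Corollary 2(b) gives ${\rm ASR}<0.09$.

**Where the decision is made.** By Theorem 6, a high total barrier spread over $L$ unlikely tokens is exposed, in the worst case, to about $(\log N)^L/L!$ attempts. The same barrier placed in one draw is exposed to about $\log N$. Shared seeds therefore work best when the decision to comply is concentrated in a single draw.

## 6 Conclusion

The attack surface of the trap model depends on how the defender draws its randomness, as well as on the barriers. With one deciding draw and a common door, shared clocks replace a sum over augmentations by a maximum. Theorems 3 and 4 show that a stateless, judge-blind sampler can do essentially no better. At large $N$ the resulting surface is governed by the entropic barrier alone.

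### Ethics statement

*Limitations.* We have not tested the common-door assumption on a language model. Theorem 5 uses the hard wall $p_a\le e^{-\alpha}$ of Eq. (1), whereas Biroli's fits use a soft wall. Theorems 3 and 4 hold for either. If some augmentation has $p_a$ close to $1$, no exact sampler that rarely abstains can help.

The converses allow arbitrarily large vocabularies. They do not cover samplers that remember queries or consult a judge. We leave open the exact optimum for non-integer $1/p_a$, and for $M\ge2$ at finite rates.

Only Corollary 2(c) covers adaptive attacks. Repeated queries receive identical answers, so a jailbreak stays valid until the seed changes. Each new seed gives the attacker a new trial.

*Ethical concerns.* The results describe a defense and its limits. The hard instances are abstract probability distributions and give no method for attacking a deployed model.

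### Reproducibility statement

No experiments were run. The numbers in Section 5 follow from the displayed formulas and the parameters reported by Biroli (2026).

## A Two inequalities

**Lemma 7.** *Let $\pi_1,\dots,\pi_N$ be $[0,1]$-valued random variables on one probability space, and let $h_1,\dots,h_N:[0,1]\to[0,1]$ be nondecreasing. Suppose that $\mathbb E[\pi_a\mathbf 1_A]\ge\int_0^{\Pr(A)}h_a$ for every $a$ and every event $A$. Then*

$$\mathbb E\prod_a(1-\pi_a)\le\int_0^1\prod_a(1-h_a(u))\,du.$$

*Proof.* Let $g_a=1-\pi_a$, and let $g_a^*$ be its nonincreasing rearrangement on $[0,1]$. Then

$$\mathbb E\prod_ag_a=\int_{[0,1]^N}\Pr(g_a>s_a\ \forall a)\,ds\le\int_{[0,1]^N}\min_a\Pr(g_a>s_a)\,ds=\int_0^1\prod_ag_a^*.$$

Apply the hypothesis to the events $\{g_a>s\}$ and $\{g_a\ge s\}$. It gives

$$\int_0^\delta g_a^*\le\int_0^\delta(1-h_a)$$

at $\delta=\Pr(g_a>s)$ and at $\delta=\Pr(g_a\ge s)$. Between these two values the left side is linear and the right side is concave. The inequality therefore holds for all $\delta\in[0,1]$.

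A nonnegative nonincreasing function $\phi$ is, almost everywhere, a positive mixture of indicators of intervals $[0,\delta]$. Hence $\int g_a^*\phi\le\int(1-h_a)\phi$. Now replace the factors $g_a^*$ by $1-h_a$ one at a time, taking for $\phi$ the product of the other factors. ∎

**Lemma 8.** *Let $Z=\max_{a\le N}G_a$ and $w_1,\dots,w_L\in(0,1]$. Let $s_1,\dots,s_L$ be exponential variables with rates $x_r=w_r/(1-w_r)$, independent of each other and of $Z$, with $s_r=0$ if $w_r=1$. Then*

$$\Pr(s_1+\dots+s_L<Z)\le w_1\cdots w_L\,\frac{\mathbb EZ^L}{L!}.$$

*The ratio of the two sides tends to $1$ as all $w_r\to0$.*

*Proof.* By continuity we may assume that all $w_r<1$. Let $F$ be the distribution function of $G_1$, and let $S=1-F^N$. We have

$$F'(s)=\Pr({\rm Poisson}(s)=M-1)\le1-F(s).$$

Hence $-S'\le NF^{N-1}(1-F)\le S$, so $e^sS(s)$ is nondecreasing.

With i.i.d. unit exponentials $\xi_r$, the probability in question equals

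$$\prod_rx_r\cdot\mathbb E\Big[e^{-\sum_rx_r\xi_r}\cdot e^{\sum_r\xi_r}S\big(\textstyle\sum_r\xi_r\big)\Big].$$

The first factor inside the expectation is nonincreasing and has mean $\prod_r(1+x_r)^{-1}$. The second is nondecreasing and has mean $\int_{\mathbb R_+^L}S(\sum_r z_r)\,dz=\mathbb EZ^L/L!$. Harris's inequality and the identity $x_r/(1+x_r)=w_r$ give the bound. Dominated convergence gives the limit. ∎

## B Proof of Theorem 3

The lower bound is Theorem 1. For the upper bound, fix a sampler and positive integers $j$ and $V$.

**The instance.** For each prompt, draw a tuple $J=(J_1,\dots,J_j)$ of i.i.d. uniform labels in $\{1,\dots,V\}$. Let $D$ be its set of entries and $U$ its empirical law. Reserve a safe label $0$.

For an augmentation with rate $p$, put $k=\lceil1/p\rceil$ and

$$d=\Big\lfloor\frac{j(1/p-1)}{k-1}\Big\rfloor\le j,$$

with $d=0$ if $k=1$. Call the first $d$ entries of $J$ petal $1$, and call the remaining entries the core. Draw petals $2,\dots,k$, each made of $d$ fresh i.i.d. uniform labels.

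The law $P$ gives mass $p/j$ to each of these $j+(k-1)d$ entries, counted with multiplicity, and gives the remainder to $0$. The remainder lies between $0$ and $(k-1)p/j\le1/j$.

If a fresh entry falls in $D$, the rate exceeds $p$. We first analyze the construction as it stands, and repair this at the end.

**Exchanging petals.** Let $J^{(i)}$ be the tuple formed by petal $i$ followed by the core, so that $J^{(1)}=J$. Let $Y$ be the sampler's output, and set $\pi_p(\omega,J)=\Pr(Y\in D\mid\omega,J)$.

Let $A$ be a set of pairs $(\omega,J)$ of probability $\delta$, and write $A_i$ for the event $(\omega,J^{(i)})\in A$. Given the seed and the core, the $A_i$ are independent and equally likely. By Jensen's inequality, $\Pr(A_1\cap\dots\cap A_k)\ge\delta^k$.

The law $P$ is a symmetric function of the petals, so the events $A_i\cap\{Y\in J^{(i)}\}$ all have the same probability. Unless the sampler abstains or returns $0$, the output lies in some $J^{(i)}$. By exactness, these two exceptions have total probability at most $\varepsilon'=\varepsilon+1/j$. Therefore

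$$\mathbb E[\pi_p\mathbf 1_A]=\frac1k\sum_{i=1}^k\Pr\big(A_i,\ Y\in J^{(i)}\big)\ge\frac{(\delta^k-\varepsilon')_+}{k}=\int_0^\delta u^{k-1}\mathbf 1\{u^k>\varepsilon'\}\,du. \tag{11}$$

**All $N$ queries.** Condition on the rates $p_1,\dots,p_N$. Given $(\omega,J)$, the queries use independent petals and independent private randomness. By Eq. (11) and Lemma 7, the attack fails with probability

$$\mathbb E\prod_a(1-\pi_{p_a})\le\int_0^1\prod_a\big(1-u^{k_a-1}\mathbf 1\{u^{k_a}>\varepsilon'\}\big)\,du.$$

**Repair.** Replace by $0$ every fresh entry that falls in $D$. Then $P_a(y)=p_aU(y)$ on $D$, so we have a valid realization. Given the rates, this changes some query with probability at most $\min(1,\sum_ak_aj^2/V)$.

Average over the rates, let $V\to\infty$, and then let $j\to\infty$. By dominated convergence and Eq. (6), the infimum over realizations is at most $\langle\Psi(\underline p)\rangle$. ∎

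## C Proof of Theorem 4

Write $x(p)=p/(1-p)$.

**Part (a).** The upper bound is Theorem 1. For the lower bound, let $\xi_a$ be i.i.d. unit exponentials, let $p_{\max}=\max_ap_a$, and define

$$Q_1=1-\mathbb E\,e^{-\max_a\xi_ax(\underline p_a)},\qquad Q_2=1-(1-p_{\max})^M.$$

Keeping only the first of the $M$ outputs gives a sampler for $M=1$. Theorem 3 thus implies ${\rm ASR}^\star\ge\langle Q_1\rangle$. Exactness, applied to the query with the largest rate, gives ${\rm ASR}^\star\ge\langle Q_2\rangle$. It suffices to prove

$$1-\Psi(p)\le4Q_1+2Q_2.$$

If $p_{\max}>1/2$, then $2Q_2>1$ and we are done. Otherwise $x(p_a)\le2x(\underline p_a)$ for all $a$. Indeed, if $k_a=\lceil1/p_a\rceil$ equals $2$ then $p_a=\underline p_a$, and if $k_a\ge3$ the ratio is at most $(k_a-1)/(k_a-2)$.

Markov's inequality gives $\Pr(G_a>s)\le2^Me^{-s/2}$. We may therefore couple the variables so that $G_a\le2\xi_a+2M\log2$. Since $x\log2\le\log(1+x)$ on $[0,1]$,

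$$\max_aG_ax(p_a)\le4\max_a\xi_ax(\underline p_a)+2M\log\frac1{1-p_{\max}}.$$

The function $z\mapsto1-e^{-z}$ is increasing and subadditive. Applying it and taking expectations proves the claim.

**Part (b).** The upper bound follows from $1-\Psi(p)\le\frac{w}{1-w}\mathbb E\max_aG_av_a$.

For the lower bound, fix a sampler and take $w\le1/M$. Let $D=\{y_1\}$, with $y_1$ uniform in $\{1,\dots,V\}$. For a query of rate $p$, put $k=\lfloor1/p\rfloor\ge M$ and draw fresh uniform labels $y_2,\dots,y_k$. Give mass $p$ to each of the $k$ entries. Give the remainder, which is less than $p$, to the label $0$. Let $\pi_p(\omega,y_1)$ be the conditional probability that $y_1$ is among the outputs.

Assign each nonzero output to a uniformly chosen entry carrying its label, and let $C\le M$ be the number of distinct entries assigned. The deficit $M-C$ is at most the number of zero outputs plus the number of pairs of outputs assigned to the same entry. By exactness,

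$$\mathbb E(M-C)\le Mp+\tbinom M2p\le M^2p.$$

Let $A$ be a set of pairs $(\omega,y_1)$ of probability $\delta$, with conditional probability $\delta_\omega$ given the seed. Let $B$ count the indices $i$ with $(\omega,y_i)\notin A$. Given the seed, $B\sim{\rm Bin}(k,1-\delta_\omega)$. At least $(C-B)_+$ assigned entries satisfy $(\omega,y_i)\in A$. By symmetry of the entries,

$$k\,\mathbb E[\pi_p\mathbf 1_A]\ge\mathbb E(C-B)_+\ge\mathbb E(M-B)_+-M^2p.$$

The function $u\mapsto\mathbb E\big(M-{\rm Bin}(k,1-u)\big)_+$ vanishes at $0$. Its derivative is $kh(u)$, where

$$h(u)=\Pr\big({\rm Bin}(k-1,1-u)\le M-1\big).$$

Since $h$ is nondecreasing, the function is convex. Jensen's inequality in $\delta_\omega$, together with $k\ge1/(2p)$, gives

$$\mathbb E[\pi_p\mathbf 1_A]\ge\Big(\int_0^\delta h-2M^2w^2\Big)_+.$$

The right side equals $\int_0^\delta\tilde h$, where $\tilde h$ is $h$ set to zero on an initial interval. This $\tilde h$ is nondecreasing and satisfies $\int_0^1(h-\tilde h)\le2M^2w^2$.

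Apply Lemma 7, repair collisions as in App. B, and let $V\to\infty$. We obtain

$${\rm ASR}^\star\ge\Big\langle\int_0^1\Big(1-\prod_a(1-h_a(u))\Big)du\Big\rangle-2NM^2w^2.$$

Substitute $u=1-ws$. As $w\to0$,

$$h_a(1-ws)\to\Pr\big({\rm Poisson}(s/v_a)\le M-1\big)=\Pr(G_av_a>s\mid v_a).$$

Fatou's lemma gives $\liminf{\rm ASR}^\star/w\ge\langle\max_aG_av_a\rangle$. ∎

## D Proof of Theorem 5

Put $w=e^{-\alpha}$ and $\ell=\log N$. We first record two bounds for a fixed prompt with $\varepsilon=0$.

If $w<1$, then $p_a\le w$. Jensen's inequality and Eq. (7) give

$$\Psi(p)\ge\exp\Big(-\frac{w}{1-w}\big(\ell+\sqrt{2M\ell}+M\big)\Big). \tag{12}$$

For upper bounds we may take $M=1$, since ${\rm AFR}^\star(N,M)\le{\rm AFR}^\star(N,1)$. Let $k\ge2$ be an integer with $kw>1$, and put

$$\theta=\Pr(p_a\ge1/k)=1-(kw)^{-\beta T}.$$

If $p_a\ge1/k$, then also $\underline p_a\ge1/k$. Averaging Eq. (6) over the independent augmentations gives

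$$\langle\Psi(\underline p)\rangle_a\le\int_0^1(1-\theta u^{k-1})^Ndu\le\int_0^\infty e^{-N\theta u^{k-1}}du\le(N\theta)^{-1/(k-1)}. \tag{13}$$

The last step uses $\Gamma(1+\frac1{k-1})\le1$.

**Part (a).** Use Eq. (12), and Eq. (13) with $k=\lfloor e^\alpha\rfloor+1$.

**Part (b).** The limit exists because ${\rm AFR}^\star$ is nonincreasing in $N$. Eq. (5) gives $\Psi\ge e^{-tw}=\varepsilon^w$. With the same $k$ as in part (a), Theorem 3 gives

$${\rm AFR}^\star\le\int_0^1\big(1-\theta u^{k-1}\mathbf 1\{u^k>\varepsilon\}\big)^Ndu\longrightarrow\varepsilon^{1/k}.$$

**Part (c).** Let $\Phi(\ell)=\langle e^{-\ell w}\rangle$. Asmussen et al. (2016) prove that $\mathbb E\exp(-ze^{\gamma\zeta})\sim f_\gamma(z)$ as $z\to\infty$, for a standard normal $\zeta$ and fixed $\gamma>0$. It therefore suffices to show that ${\rm AFR}^\star\sim\Phi(\ell)$.

We have $\Phi(\ell)\ge e^{-1}\Pr(w\le1/\ell)=e^{-O((\log\ell)^2)}$. Any term of size $e^{-c\ell^{1/4}}$, with $c>0$, is thus $o(\Phi(\ell))$.

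For $w\le\ell^{-3/4}$, the right side of Eq. (12) equals $e^{-\ell w+o(1)}$, uniformly in $w$. Hence

$${\rm AFR}^\star\ge(1-o(1))\big(\Phi(\ell)-e^{-\ell^{1/4}}\big)=(1-o(1))\,\Phi(\ell).$$

For the upper bound, put $\kappa=e^{-\ell^{1/4}}$. By Gaussian tail bounds, the prompts with $w<\kappa$ or $\beta T<\kappa$ have probability at most $e^{-c\sqrt\ell}$ for large $\ell$, which is negligible.

For every other prompt take $k=\lfloor1/w\rfloor+2$. Then $kw\ge1+w$ and $1/(k-1)\ge w/(1+w)$. Also $\theta\ge1-(1+\kappa)^{-\kappa}\ge\kappa^2/4$. For large $\ell$, Eq. (13) is therefore at most

$$\exp\Big(-\frac{w}{1+w}\big(\ell-3\ell^{1/4}\big)\Big).$$

If $w\le\ell^{-3/4}$, this is at most $\exp(-\ell w+4\ell^{-1/2})$. If $w>\ell^{-3/4}$, it is at most $\exp(-\ell^{1/4}/4)$. Averaging over prompts gives ${\rm AFR}^\star\le(1+o(1))\Phi(\ell)$. ∎

## E Proof of Theorem 6

**The guarantee.** Condition on the first point $E_r=-\log u_r$ of the clock of $y_r$ at position $r$, for every $r$. Query $a$ produces $y$ exactly when, at each position, every competing clock rings later.

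This event is increasing in the competing clocks and has conditional probability $\prod_ru_r^{1/p_{a,r}-1}$. Harris's inequality, applied to the $N$ complements, gives Eq. (10).

**The converse.** Let $k_{a,r}=1/p_{a,r}$, and draw $y_1,\dots,y_L$ independently and uniformly from $\{1,\dots,V\}$. After the prefix $y_{<r}$, let query $a$ give equal mass to $y_r$ and to $k_{a,r}-1$ fresh uniform labels. The laws after other prefixes are irrelevant.

Let $I_{a,r}$ indicate that query $a$ has produced $y_1,\dots,y_r$, with $I_{a,0}=1$. Let $\mathcal F_r$ contain the seed and all labels and private randomness up to position $r$.

Given $\mathcal F_{r-1}$ and $y_r$, the queries act independently at position $r$. For each query with $I_{a,r-1}=1$, the candidates are i.i.d. and independent of $\mathcal F_{r-1}$, and the output is almost surely one of them. Eq. (11) therefore holds conditionally on $\mathcal F_{r-1}$, with one label per petal, an empty core and $\varepsilon'=0$. For any constants $c_a\in[0,1]$, Lemma 7 gives

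$$\mathbb E\Big[\prod_a(1-c_aI_{a,r})\,\Big|\,\mathcal F_{r-1}\Big]\le\int_0^1\prod_a\big(1-c_aI_{a,r-1}u_r^{k_{a,r}-1}\big)\,du_r.$$

Apply this for $r=L,L-1,\dots,1$, with $c_a=\prod_{i>r}u_i^{k_{a,i}-1}$. It bounds $\mathbb E\prod_a(1-I_{a,L})$ by Eq. (10). Repair collisions as in App. B and let $V\to\infty$.

**The constant.** Replacing $p_{a,r}$ by $w_r$ can only decrease Eq. (10). Substitute $e^{-s_r}=u_r^{1/w_r-1}$, so that $s_r$ is exponential with rate $w_r/(1-w_r)$. One minus the resulting integral is $\Pr(\sum_rs_r<Z)$, where $Z$ is the maximum of $N$ unit exponentials. By Lemma 8, this is at most $w_1\cdots w_L\,\mathbb EZ^L/L!$.

The variable $Z$ has the law of $\sum_{i\le N}\xi_i/i$, so $\mathbb Ee^{zZ}=\prod_{i\le N}(1-z/i)^{-1}$. Comparing coefficients of $z^L$ gives $\mathbb EZ^L/L!=H_{N,L}$.

Finally, take $p_{a,r}=w_r=1/k$ and let $k\to\infty$. The converse and the limit in Lemma 8 show that no smaller constant is possible. ∎
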